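\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand\ve{\varepsilon}
\newcommand\R{\mathbb{R}}
\newcommand\PP{\mathbb{P}}
\newcommand\tr{\operatorname{tr}}
\newcommand\sgn{\operatorname{sgn}}
\newcommand\Var{\operatorname{Var}}
\newtheorem{Theorem}{THEOREM}[section]
\newtheorem{Lemma}[Theorem]{LEMMA}
\newtheorem{Proposition}[Theorem]{PROPOSITION}
\newtheorem{Remark}[Theorem]{REMARK}

\title{Strong Solutions and One Coin Toss: Optimal Strategies for Mean-Variance Drift Control under a Curvature Condition\footnote{{\bf ams classification:} 93E20, 60H10.}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the degenerate HJB equation of a mean-variance problem with integral and terminal rewards yields an exactly optimal Markov strategy with a strong solution. The coefficients are smooth and bounded, the diffusion matrix is uncontrolled and non-degenerate, and the Hamiltonian falls off quadratically from its maximiser on the relevant range of gradients. (Without a separate cost of effort, the last condition in general restricts the size of the risk aversion coefficient.) We prove that the closed-loop equation for the state and the accumulated reward then has a strong solution from every initial point, although its drift may be discontinuous. Pathwise uniqueness holds exactly when the value function has no corner at that point. Hence a risk averse investor has an optimal strategy adapted to the driving Wiener process, while a risk seeking one needs in addition at most one coin toss at time zero. Two examples with a cost of effort show that neither the coin nor the curvature can be dropped.
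\end{abstract}

{\bf keywords:} mean-variance, stochastic control, degenerate HJB equation, strong solutions, Markov strategies.

\section{Introduction}

The dynamic version of the mean-variance problem of Markowitz \cite{Mar} became accessible to dynamic programming through the embeddings of Li and Ng \cite{LN} and Zhou and Li \cite{ZL}. Aivaliotis and Veretennikov \cite{AV10,AV} treated general diffusions with integral rewards. They add the accumulated reward $Y$ to the state $X$, solve a standard control problem for $(X,Y)$, and then optimise over a scalar parameter $\psi$. No noise acts on $Y$, so the HJB equation is degenerate. In \cite{AV} a small artificial noise is added to $Y$, which gives nearly optimal strategies. The strong solvability of the feedback equation is set aside there, and the lack of a verification theorem for the degenerate problem is pointed out.

Later work on risk-averse control meets the same obstacle. Miller and Yang \cite{MY} also add noise. Isoh\"at\"al\"a and Haskell \cite{IH} obtain optimal relaxed Markov controls in the weak formulation. The closest result to ours is that of Berry, Bonalli and Pfeiffer \cite{BBP}, who obtain Lipschitz optimal feedbacks for Moreau envelopes of law-invariant coherent risk measures. In their setting the drift of $Y$ does not contain the control, so the HJB equation is linear in $V_y$. When it does contain the control, as in \cite{AV}, the value function can have corners and the feedback can jump in $y$.

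The known theorems on strong solutions do not cover such a feedback. The theorem of \cite{V80} needs noise in all directions, and those of \cite{V83,CdR} need smoothness or H\"older continuity in the degenerate variable. A result for almost every initial point, as in the theory of flows of rough vector fields \cite{Amb,CDL}, would not be enough either. The initial value of $Y$ is the parameter $\psi$, and the optimisation over $\psi$ may put it exactly at a corner.

Let $W$ be a $d$-dimensional Wiener process and consider
\begin{equation}\label{sde}
dX_t=b(\alpha_t,t,X_t)\,dt+\sigma(t,X_t)\,dW_t,\qquad X_0=x\in\R^d .
\end{equation}
A strategy $\alpha$ is a progressively measurable process with values in a compact convex set $A\subset\R^\ell$. It may live on any stochastic basis which satisfies the usual conditions and on which $W$ is a Wiener process. We call it {\em strong} if it is adapted to the augmented filtration of $W$. For $\theta\ne0$ put
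\begin{equation}\label{mv}
\begin{gathered}
G^\alpha=\int_0^Tf(\alpha_t,t,X_t)\,dt+\Phi(X_T),\qquad m^\alpha=EG^\alpha,\\
v^\alpha=m^\alpha-\theta\Var G^\alpha-E\int_0^Tc(\alpha_t,t,X_t)\,dt,
\end{gathered}
\end{equation}
and let $v$ be the supremum of $v^\alpha$ over all bases and strategies. The functional of \cite{AV} is the case $c\equiv0$. We allow a cost of effort $c$, charged in expectation as in \cite{BBP}.

How much randomness beyond $W$ does an exactly optimal strategy require? We answer this under the smoothness, non-degeneracy and curvature assumptions of Section \ref{sec2}. For $b$ affine in the control they hold, for example, in two cases: $c\equiv0$, $f$ is strongly concave in the control, and $2|\theta|$ times the range of the reward is less than one; or $f$ is affine and $c$ strongly convex in the control, with any $\theta$.

First, the closed-loop equation has a strong solution from {\em every} initial point (Theorem \ref{exist}), and this solution is pathwise unique if and only if the value function is differentiable there (Theorem \ref{unique}). Secondly, for $\theta>0$ optimal strategies exist, and each of them is strong and determined by its mean. For $\theta<0$ it suffices to choose between two strong solutions by one initial coin toss (Theorem \ref{main}). Without curvature, even an arbitrary independent randomisation may fail to give an optimal strategy (Proposition \ref{tsir}).

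The main tool is Theorem \ref{jac}. It bounds the variation in $y$ of the regularised optimal strategies by the variation of $V_y$, uniformly in the regularisation. Its proof relies on the fact that only one direction is degenerate.

\section{Mean-Variance Control}\label{sec2}

As in \cite{AV}, we extend the state to $Z=(X,Y)$, where $dY_t=f(\alpha_t,t,X_t)\,dt$. Write $z=(x,y)$, $w=(b,f)$, and let $e$ be the unit vector of the $y$-axis. For $P=(p,q)\in\R^d\times\R$ put
$$
h(a,t,x,P)=w(a,t,x)\cdot P-c(a,t,x),\qquad H=\max_{a\in A}h,\qquad \Gamma=H-h\ge0 .
$$
Except in Proposition \ref{tsir}, we assume the following.
\begin{enumerate}
\item[{\bf (A$_1$)}] The functions $b,f,c,\sigma,\Phi$ are smooth and bounded, with bounded derivatives of all orders. The matrix $\sigma\sigma^T$ is uniformly non-degenerate.
\item[{\bf (A$_2$)}] There is an open interval $I$ such that for $P\in\R^d\times I$ the function $h(\cdot,t,x,P)$ has a unique maximiser $\hat a(t,x,P)$. For each compact ${\cal K}\subset\R^d\times I$ there is $\lambda>0$ with
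$$
\Gamma(a,t,x,P)\ge\lambda|a-\hat a(t,x,P)|^2\qquad\text{for all $a,t,x$ and all }P\in{\cal K}.
$$
\end{enumerate}
Suppose that $b$ is affine in $a$. Then (A$_2$) holds with $I=(0,\infty)$ if $c\equiv0$ and $f$ is uniformly strongly concave in $a$. It holds with $I=\R$ if $f$ is affine and $c$ is uniformly strongly convex in $a$. No concavity in $x$ is assumed.

Let $\varphi$ be a smooth function whose derivatives of all positive orders are bounded, and let $\varphi'$ take values in a compact interval $I_0\subset I$. The {\em auxiliary problem} is
$$
V(t,z)=\sup_\alpha J^\alpha(t,z),\qquad
J^\alpha(t,z)=E^\alpha_{t,z}\Big(\varphi(Y_T+\Phi(X_T))-\int_t^Tc(\alpha_s,s,X_s)\,ds\Big).
$$
For a fixed $x$ we write $u(y)=V(0,x,y)$. We will often use the following fact: if a strategy produces $Z$ from $z$, then it produces $Z+re$ from $z+re$.

To connect this with (\ref{mv}), put $g_-=T\inf f+\inf\Phi$, $g_+=T\sup f+\sup\Phi$ and $R=g_+-g_-$. Suppose that
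\begin{equation}\label{range}
[1-2|\theta|R,\ 1+2|\theta|R]\subset I .
\end{equation}
For a small $r_0>0$ we can then take $\varphi(s)=s-\theta s^2$ for $|s|\le R+r_0$. With this choice, for every strategy,
\begin{equation}\label{parab}
J^\alpha(0,x,\psi)-\psi=v^\alpha-\theta(\psi+m^\alpha)^2,\qquad \psi\in\Psi:=[-g_+-r_0,\,-g_-+r_0].
\end{equation}
Thus the parameter $\psi$ of \cite{AV} is the initial value of $Y$. Until Section \ref{secmv} the function $\varphi$ is general.

Constants $C$ depend only on the data and on $\varphi$, unless stated otherwise.

\begin{Lemma}\label{ham}
Let ${\cal K}\subset\R^d\times I$ be compact and convex. For $P\in{\cal K}$, the functions $\hat a$, $H_x$, $H_P=w(\hat a,t,x)$ and $\sqrt\Gamma$ are Lipschitz in $(x,P)$, uniformly in the other variables. Both $H$ and $\Gamma$ are convex in $P$.
\end{Lemma}

\begin{proof}
Fix $t$. Let $\hat a,\hat a'$ be the maximisers at $s=(x,P)$ and $s'$. By (A$_2$),
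$$
2\lambda|\hat a-\hat a'|^2\le[h(\hat a,s)-h(\hat a',s)]-[h(\hat a,s')-h(\hat a',s')]\le C_{\cal K}|\hat a-\hat a'|\,|s-s'| .
$$
So $\hat a$ is Lipschitz, and $\nabla_sH=\nabla_sh(\hat a,s)$ by the envelope theorem. Hence $|\nabla_s\Gamma|\le C_{\cal K}|a-\hat a|\le C_{\cal K}\sqrt\Gamma$. Convexity holds because $h$ is affine in $P$.
\end{proof}

\section{Regularised Solutions}

Let $H^\ve$ be the mollification of $H$ in $(x,P)$ at scale $\ve$, by a smooth compactly supported probability kernel. Consider
\begin{equation}\label{hjb}
\begin{cases}
V^\ve_t+\frac12\tr(\sigma\sigma^TV^\ve_{xx})+\frac{\ve^2}2V^\ve_{yy}+H^\ve(t,x,\nabla V^\ve)=0,\\[3pt]
V^\ve(T,z)=\varphi(y+\Phi(x)),
\end{cases}
\end{equation}
where $\nabla=\nabla_z$. After subtracting the terminal function, this is a uniformly parabolic semilinear problem with zero data and a nonlinearity which is globally Lipschitz in the gradient. It has a classical solution whose spatial derivatives of each positive order are bounded and of class $C^{1,2}$ \cite[Chapters IV and V]{LSU}. These bounds depend on $\ve$. The uniform bounds of the next lemma are of a classical type; see \cite[Chapter 4]{kry} and \cite[Chapter IV]{FS}.

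\begin{Lemma}\label{apriori}
There are constants $C$ and $K\ge1$ such that, for $0<\ve\le1$,
$$
|V^\ve_t|+|V^\ve_x|+|V^\ve_{xx}|\le C,\qquad V^\ve_y\in I_0,\qquad Q:=\nabla^2V^\ve+K\,{\rm Id}\ge{\rm Id}.
$$
Moreover, with $S:=V^\ve_{yy}+K$, we have $|Q|\le CS$ and $|V^\ve_{xy}|\le C\sqrt S$.
\end{Lemma}

\begin{proof}
Interchanging the maximum and the integral, we see that $H^\ve(t,x,P)$ is the supremum, over Borel maps $a(\cdot)$, of the averages of $h(a(\xi,\pi),t,x+\ve\xi,P+\ve\pi)$ against the kernel. So (\ref{hjb}) is the Bellman equation of a control problem, and $V^\ve$ is its value function. The coefficients of this problem do not depend on $y$, and their derivatives in $(t,x)$ are bounded uniformly in $\ve$ and in the action.

For a fixed strategy the expected payoff has uniformly bounded first and second derivatives in $z$, and its $y$-derivative is an expectation of $\varphi'$. Taking the supremum gives the bounds on $V^\ve_x$ and $V^\ve_y$ and the lower bound on $\nabla^2V^\ve$.

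Shifting a strategy in time by $s$ changes the coefficients by $O(s)$ and the horizon by $s$. By Gronwall's inequality and It\^o's formula for the terminal function, the expected payoff changes by $O(s)$. Thus $|V^\ve_t|\le C$.

Now (\ref{hjb}) gives $\tr(\sigma\sigma^TV^\ve_{xx})\le C$. With non-degeneracy and the lower bound on the Hessian, this gives $|V^\ve_{xx}|\le C$. Finally, $|Q|\le\tr Q\le CS$ and $Q_{x_iy}^2\le Q_{x_ix_i}S$.
\end{proof}

From now on ${\cal K}$ is the product of a closed ball and $I_0$ which contains all values of $\nabla V^\ve$, and $\ve$ is small. Apply Lemma \ref{ham} on a neighbourhood of ${\cal K}$. For $P\in{\cal K}$ we get $|H^\ve-H|+|H^\ve_P-H_P|\le C\ve$ and $H^\ve_{PP}\ge0$, and the second derivatives of $H^\ve$ in $(x,P)$ are bounded by $C$.

Let $\tilde W$ be a scalar Wiener process independent of $W$. Define $Z^\ve=(X^\ve,Y^\ve)$ and a strategy $\alpha^{\ve,y}$ by
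\begin{equation}\label{char}
\begin{gathered}
dZ^\ve_t=H^\ve_P\big(t,X^\ve_t,\nabla V^\ve(t,Z^\ve_t)\big)dt+\big(\sigma(t,X_t^\ve)\,dW_t,\ \ve\,d\tilde W_t\big),\qquad Z_0^\ve=(x,y),\\
\alpha^{\ve,y}_t=\hat a\big(t,X^\ve_t,\nabla V^\ve(t,Z^\ve_t)\big).
\end{gathered}
\end{equation}

\begin{Lemma}\label{near}
We have $|V^\ve-V|\le C\ve$, and $\alpha^{\ve,y}$ is $C\ve$-optimal for the auxiliary problem. The value $V$ is unchanged if only strong strategies are allowed.
\end{Lemma}

\begin{proof}
We take the initial time to be zero; other times are treated in the same way. For any strategy $\alpha$, It\^o's formula for $V^\ve(t,Z_t+\ve\tilde W_te)$, on an extension of the basis by an independent $\tilde W$, gives $J^\alpha\le V^\ve+C\ve$.

Along (\ref{char}) we have $H^\ve_P=w+O(\ve)$ and $P\cdot H^\ve_P-H^\ve=c+O(\ve)$, where $w$ and $c$ are evaluated at $(\alpha^{\ve,y}_t,t,X^\ve_t)$. By Gronwall's inequality, $Z^\ve$ is within $C\ve$ in $L^2$ of the unregularised trajectory of $\alpha^{\ve,y}$. It\^o's formula for $V^\ve(t,Z^\ve_t)$ then gives $J^{\alpha^{\ve,y}}\ge V^\ve-C\ve$. This payoff is an average of the payoffs of the strong strategies obtained by freezing the path of $\tilde W$.
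\end{proof}

The Lipschitz constant of the drift in (\ref{char}) may be as large as $V^\ve_{yy}$, so Gronwall's inequality gives nothing uniform in $\ve$. The next estimate is linear in $V^\ve_{yy}$, and it can therefore be integrated across a corner.

\begin{Theorem}\label{jac}
For all $t\in[0,T]$, all $x$ and all $y<y'$,
\begin{equation}\label{bveps}
E|\alpha_t^{\ve,y'}-\alpha_t^{\ve,y}|\le C\big(V^\ve_y(0,x,y')-V^\ve_y(0,x,y)+K(y'-y)\big).
\end{equation}
\end{Theorem}

\begin{proof}
We omit the index $\ve$ and evaluate all functions along (\ref{char}). Put
$$
M=\nabla^2V,\qquad \eta_t=\partial_yZ_t,\qquad D_t=Q[\eta_t,\eta_t],\qquad \|\xi\|^2=H_{PP}[\xi,\xi].
$$
Here $\|\cdot\|$ is a seminorm with $\|\xi\|\le C|\xi|$. We will show that $D$ can grow only as fast as $S$ decays.

{\em Step 1: the two drifts.} Let $s_k=(\sigma_k,0)$, where $\sigma_k$ is the $k$th column of $\sigma$. Let $s_k'$ and $s_k''$ be its first and second derivatives in the direction $\eta$. Then
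$$
d\eta=(H_{Pz}\eta+H_{PP}M\eta)\,dt+\sum_ks_k'\,dW^k,\qquad\eta_0=e,
$$
and $\eta$ never vanishes. Let ${\cal L}$ be the space-time generator of (\ref{char}). Differentiating (\ref{hjb}) twice in a constant direction $\eta$ gives
\begin{align*}
-({\cal L}M)[\eta,\eta]={}&\|M\eta\|^2+2M[\eta,H_{Pz}\eta]+H_{zz}[\eta,\eta]\\
&+\sum_k\big(2\nabla^3V[\eta,s_k',s_k]+M[s_k',s_k']+M[s_k'',s_k]\big).
\end{align*}
The coefficients do not depend on $y$. Taking the direction $e$, we find that
\begin{equation}\label{driftS}
\text{the drift of $S$ equals }-\|Me\|^2 .
\end{equation}
By It\^o's formula, the drift of $M[\eta_t,\eta_t]$ is
$$
({\cal L}M)[\eta,\eta]+2M[\eta,H_{Pz}\eta]+2\|M\eta\|^2+\sum_k\big(2\nabla^3V[\eta,s_k',s_k]+M[s_k',s_k']\big),
$$
which equals $\|M\eta\|^2-H_{zz}[\eta,\eta]-\sum_kM[s_k'',s_k]$. The last sum involves only $V_{xx}$, so it is $O(|\eta|^2)$. The drift of $K|\eta|^2$ is $2KH_{PP}[\eta,M\eta]+O(|\eta|^2)$. Since $|\eta|^2\le D$, we obtain that
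\begin{equation}\label{driftD}
\text{the drift of $D$ is at most }\|Q\eta\|^2+CD .
\end{equation}

{\em Step 2: comparison of the drifts.} Write $\eta=\mu e+\zeta$ with $Q[\zeta,e]=0$, so that $D=\mu^2S+Q[\zeta,\zeta]$. The vector $Q\zeta$ is orthogonal to $e$. It therefore lies in the $x$-subspace, on which the form $Q$ is bounded. Hence
$$
|Q\zeta|^2=Q[\zeta,Q\zeta]\le Q[\zeta,\zeta]^{1/2}\,Q[Q\zeta,Q\zeta]^{1/2}\le C\,Q[\zeta,\zeta]^{1/2}|Q\zeta| .
$$
By the triangle and Cauchy--Schwarz inequalities,
$$
\|Q\eta\|^2\le\big(|\mu|\,\|Qe\|+CQ[\zeta,\zeta]^{1/2}\big)^2\le\Big(\frac{\|Qe\|^2}S+C\Big)D .
$$
Also $\|Qe\|^2-\|Me\|^2\le C(1+|Me|)\le CS$. So, by (\ref{driftD}), the drift of $D$ is at most $(\|Me\|^2/S+C)D$.

{\em Step 3: conclusion.} The function $\sqrt{SD}$ is concave in $(S,D)$. By It\^o's formula, (\ref{driftS}) and Step 2, its drift is at most
$$
\tfrac12\sqrt{SD}\,\Big(-\frac{\|Me\|^2}S+\frac{\|Me\|^2}S+C\Big)\le C\sqrt{SD}.
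$$
Thus $\exp(-Ct)\sqrt{S_tD_t}$ is a positive local supermartingale. As $D_0=S_0$, we get $E\sqrt{S_tD_t}\le CS_0$. Since $|Q\eta|^2\le|Q|D\le CSD$ and $S\ge1$, this yields
$$
E\big(|\partial_yZ_t|+|\partial_y[\nabla V(t,Z_t)]|\big)=E(|\eta_t|+|M\eta_t|)\le C\big(V_{yy}(0,x,y)+K\big).
$$
Integrate in $y$ and use the Lipschitz property of $\hat a$.
\end{proof}

\section{Properties of value functions}

By Lemmas \ref{apriori} and \ref{near}, $V$ is Lipschitz and $V+\frac{K-1}2|z|^2$ is convex in $z$. The derivative $V_x$ exists everywhere, is Lipschitz in $x$, and is the uniform limit of $V^\ve_x$. The right derivative $V_y^+$ exists everywhere and is right-continuous in $y$. Wherever $V_y$ exists, $V^\ve_y\to V_y$. Put
$$
\nabla^+V=(V_x,V_y^+)\in{\cal K},\qquad a^*(t,z)=\hat a\big(t,x,\nabla^+V(t,z)\big).
$$
These Borel functions are defined at every point. We also use the second differences
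$$
\Delta_r(t,z)=V(t,z+re)+V(t,z-re)-2V(t,z)+Kr^2\ \ge r^2 .
$$

\begin{Lemma}\label{geom}
Fix $t$ and omit it from the notation.
\begin{itemize}
\item[i)] If $|z'-z|\le r$, then $\nabla^+V(z')$ is within $C\sqrt{\Delta_{4r}(z)}$ of the segment joining $\nabla^+V(z-2re)$ and $\nabla^+V(z+2re)$.
\item[ii)] $\nabla^+V(x+\xi,y+s)\to\nabla^+V(x,y)$ as $s\downarrow0$ with $|\xi|\le s/3$.
\item[iii)] For $y<y'$,
$$
|\nabla^+V(x,y')-\nabla^+V(x,y)|+y'-y\le C\big(V^+_y(x,y')-V^+_y(x,y)+K(y'-y)\big).
$$
\end{itemize}
\end{Lemma}

\begin{proof}
(i) Put $\omega=\sqrt{\Delta_{4r}(z)}\ge 4r$. As $\ve\to0$, the integral $\int_{-4r}^{4r}(4r-|s|)S(z+se)\,ds$ tends to $\omega^2$. Since $|V^\ve_{xy}|\le C\sqrt S$, the Cauchy--Schwarz inequality gives
$$
\limsup_{\ve\to0}\int_{-2r}^{2r}|V^\ve_{xy}(z+se)|\,ds\le C\omega .
$$
So $V_x$ oscillates by at most $C\omega$ on the cylinder $\{|x''-x|\le r,\ |y''-y|\le2r\}$. It follows that $\delta(x'')=[V(x'',y+2r)-V(x'',y+r)]/r$ satisfies $|\delta(x')-\delta(x)|\le C\omega$. By semiconvexity in $y$,
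$$
V_y^+(z')\le\delta(x')+Cr\le\delta(x)+C\omega\le V_y^+(z+2re)+C\omega .
$$
In the same way $V_y^+(z')\ge V^+_y(z-2re)-C\omega$. Together with the bound on the oscillation of $V_x$, this proves (i).

(ii) Apply (i) with centre $z+se$ and $r=s/3$. Both ends of the segment tend to $\nabla^+V(z)$, and $\Delta_{4r}\le Cr$ for small $r$.

(iii) Integrate $|\nabla^2V^\ve e|+1\le CS$ between two points where $V_y$ exists, and let $\ve\to0$. The general case follows by right-continuity.
\end{proof}

We now prove a verification theorem for the degenerate problem. Trajectories may spend positive time in the set of corners, so we mollify from one side.

\begin{Theorem}\label{verif}
For every initial point and every strategy, the process
\begin{equation}\label{mart}
V(t,Z_t)-\int_0^tc(\alpha_s,s,X_s)\,ds+\int_0^t\Gamma\big(\alpha_s,s,X_s,\nabla^+V(s,Z_s)\big)\,ds
\end{equation}
is a martingale. In particular,
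\begin{equation}\label{loss}
V(0,z)-J^\alpha(0,z)=E\int_0^T\Gamma\big(\alpha_t,t,X_t,\nabla^+V(t,Z_t)\big)\,dt,
\end{equation}
and $\alpha$ is optimal for the auxiliary problem if and only if $\alpha_t=a^*(t,Z_t)$ holds $dt\,d\PP$-a.e.
\end{Theorem}

\begin{proof}
Let $\varrho$ be a smooth probability density with compact support in the cone $\{(\xi,s):|\xi|<s/3\}$. Put $U^n(t,z)=\int V(t,z+\zeta/n)\varrho(\zeta)\,d\zeta$. Average (\ref{hjb}) in the same way and let $\ve\to0$. For each $t$ the gradients converge boundedly almost everywhere, and $V_{xx}^\ve$ converges weakly-$*$. Hence $-U^n_t$ is the corresponding average of $\frac12\tr(\sigma\sigma^TV_{xx})+H(t,x,\nabla^+V)$.

This average is continuous in $(t,z)$, because $t\mapsto\nabla^+V(t,\cdot)$ is continuous in $L^1_{loc}$ by semiconvexity. So $U^n\in C^{1,2}$. As $V_{xx}$ is bounded,
$$
U^n_t+\tfrac12\tr(\sigma\sigma^TU^n_{xx})=-\int H\big(t,x,\nabla^+V(t,z+\zeta/n)\big)\varrho(\zeta)\,d\zeta+O(1/n).
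$$
By Lemma \ref{geom}(ii), the right-hand side tends to $-H(t,x,\nabla^+V(t,z))$, and $\nabla U^n\to\nabla^+V$. Both limits hold boundedly and at {\em every} point. It\^o's formula for $U^n(t,Z_t)$ and dominated convergence show that (\ref{mart}) is a martingale. The last assertion follows from (\ref{loss}) and (A$_2$).
\end{proof}

\section{Optimal Strategies}

\subsection{The closed-loop equation}

By Theorem \ref{verif}, the optimal trajectories of the auxiliary problem are exactly the weak solutions of
\begin{equation}\label{closed}
\begin{aligned}
dX_t&=b\big(a^*(t,X_t,Y_t),t,X_t\big)\,dt+\sigma(t,X_t)\,dW_t,&&X_0=x,\\
dY_t&=f\big(a^*(t,X_t,Y_t),t,X_t\big)\,dt,&&Y_0=y .
\end{aligned}
\end{equation}
Fix $x$. If $\alpha$ is optimal from $y$, then $J^\alpha(0,x,\cdot)$ touches $u$ from below at $y$. Therefore
\begin{equation}\label{touch}
E\varphi'(y+G^\alpha)=u'(y)\qquad\text{whenever $u'(y)$ exists.}
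\end{equation}

Call $y$ {\em regular} if $\sup_{r>0}r^{-2}\Delta_r(0,x,y)<\infty$. The function $u$ is semiconvex and Lipschitz. So almost every $y$ is regular, and $u$ is differentiable at regular points. At such points we can use the logarithmic functional of Crippa and De Lellis \cite{CDL}, which Champagnat and Jabin \cite{CJ} applied to SDEs.

\begin{Lemma}\label{regular}
Let $y$ be regular and $0<\delta\le1/2$. If $\alpha$ and $\beta$ are defined on one basis and are both $\delta$-optimal from $(x,y)$, then
$$
E\int_0^T|\alpha_t-\beta_t|^2dt\le C_{x,y}\big(\log(1/\delta)\big)^{-1/2}.
$$
\end{Lemma}

\begin{proof}
Here $C$ may depend on $(x,y)$. Let $Z,Z'$ be the trajectories of $\alpha,\beta$. Put $\xi=Z'-Z$ and $\Gamma^r_t=\Gamma(\alpha_t,t,X_t,\nabla^+V(t,Z_t+re))$. Apply Theorem \ref{verif} to $\alpha$ with the initial values $y$ and $y\pm r$. Regularity and the boundedness of $\varphi''$ give
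$$
E\int_0^T(\Gamma^r_t+\Gamma_t^{-r})\,dt\le Cr^2+2\delta,\qquad E\Delta_r(t,Z_t)\le Cr^2+2\delta .
$$
On the event $\{|\xi_t|\le r\}$, (A$_2$) and Lemmas \ref{ham} and \ref{geom}(i) give
$$
\lambda|\alpha_t-a^*(t,Z'_t)|^2\le\Gamma\big(\alpha_t,t,X_t',\nabla^+V(t,Z_t')\big)\le2\Gamma_t^{2r}+2\Gamma_t^{-2r}+C\Delta_{4r}(t,Z_t).
$$
By (\ref{loss}), also $\lambda E\int_0^T|\beta_t-a^*(t,Z_t')|^2dt\le\delta$. Hence, for all $r>0$,
\begin{equation}\label{scale}
E\int_0^T1_{\{|\xi_t|\le r\}}|\alpha_t-\beta_t|^2dt\le C(r^2+\delta).
\end{equation}
Put $L=\log(1/\delta)$. Splitting into dyadic shells between $\sqrt\delta$ and $1$, we obtain
$$
E\int_0^T\frac{|\alpha_t-\beta_t|^2}{\delta+|\xi_t|^2}\,dt\le CL .
$$
The drift of $\log(1+|\xi_t|^2/\delta)$ is at most $C+C|\alpha_t-\beta_t|(\delta+|\xi_t|^2)^{-1/2}$. So the expectation of this logarithm is at most $C\sqrt L$, and $\PP(|\xi_t|>\delta^{1/4})\le C/\sqrt L$. It remains to use (\ref{scale}) with $r=\delta^{1/4}$ and the boundedness of $A$.
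\end{proof}

\begin{Theorem}\label{exist}
Assume (A$_1$) and (A$_2$), and let $\varphi$ be as in Section \ref{sec2}. Then equation (\ref{closed}) has a strong solution for every $(x,y)$. More precisely, there are strong optimal strategies $\alpha^{y-}$ and $\alpha^{y+}$ with
\begin{equation}\label{sides}
E\varphi'\big(y+G^{\alpha^{y\pm}}\big)=u'(y\pm).
\end{equation}
\end{Theorem}

\begin{proof}
The payoff $J^\alpha(0,x,y)$ is jointly continuous in $y$ and in $\alpha\in L^1(dt\,d\PP)$, since $A$ is bounded and the coefficients are Lipschitz.

Let $y$ be regular. By Lemma \ref{near} there is a maximising sequence of strong strategies. By Lemma \ref{regular} it is a Cauchy sequence, so its limit $\alpha^y$ is strong and optimal. The same two lemmas show that $\alpha^{\ve,y}\to\alpha^y$ on the basis generated by $(W,\tilde W)$. Letting $\ve\to0$ in (\ref{bveps}), we get for regular $y'<y''$
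\begin{equation}\label{bv}
E\int_0^T|\alpha_t^{y''}-\alpha_t^{y'}|\,dt\le C\big(u'(y'')-u'(y')+K(y''-y')\big).
\end{equation}
The constant here does not depend on $y'$ or $y''$.

Now let $y$ be arbitrary. The derivative $u'$ has one-sided limits at $y$. By (\ref{bv}), the strategies $\alpha^{y'}$ converge in $L^1$ as $y'$ tends to $y$ from either side through regular points. The two limits $\alpha^{y\pm}$ are strong, and they are optimal from $y$ by continuity. Their trajectories solve (\ref{closed}) by Theorem \ref{verif}. Passing to the limit in (\ref{touch}) gives (\ref{sides}).
\end{proof}

\begin{Theorem}\label{unique}
Under the assumptions of Theorem \ref{exist}, pathwise uniqueness holds for (\ref{closed}) if and only if $u$ is differentiable at $y$. In that case every weak solution is strong. For each $x$ this covers all but countably many $y$.
\end{Theorem}

\begin{proof}
At a corner the strategies $\alpha^{y\pm}$ differ by (\ref{sides}). They are given by the same feedback, so their trajectories differ too. Suppose now that $u'(y)$ exists.

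{\em Step 1: along any solution, $V_y^+(t,Z_t)$ is a martingale.} By Theorem \ref{verif}, the process $r^{-1}[V(t,Z_t+re)-V(t,Z_t)]$ is a supermartingale for $r>0$, bounded uniformly in $r$. So is its limit $V_y^+(t,Z_t)$. This limit starts at $u'(y)$ and ends at $\varphi'(y+G^\alpha)$, whose mean is $u'(y)$ by (\ref{touch}). Hence it is a martingale.

{\em Step 2: two solutions with the same $X$.} Take two weak solutions. In each of them remove the drift of $X$ by Girsanov's theorem, so that $dX=\sigma(t,X)\,dB$ for a Wiener process $B$. Then $X$ is a fixed functional of $B$. As in \cite{YW}, put the two systems on one space, conditionally independently given $B$. The process $B$ remains a Wiener process in the joint filtration. We obtain two adapted solutions $Y^1,Y^2$ of
$$
\dot Y_t=f\big(a^*(t,X_t,Y_t),t,X_t\big),\qquad Y_0=y .
$$
Then $\overline Y=Y^1\vee Y^2$ and $\underline Y=Y^1\wedge Y^2$ solve this equation as well. Let $\overline b$ and $\underline b$ be the values of $b(a^*,t,X_t)$ along them. Restoring these drifts by Girsanov's theorem gives equivalent measures $\overline\PP$ and $\underline\PP$, under which $(X,\overline Y)$ and $(X,\underline Y)$, respectively, solve (\ref{closed}).

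{\em Step 3: the two solutions coincide.} Let $\overline q$ and $\underline q$ be c\`adl\`ag versions of the corresponding martingales of Step 1, and put
$$
N=\overline q-\underline q+K(\overline Y-\underline Y).
$$
Then $N_0=0$ and $N\ge\overline Y-\underline Y\ge0$. By Lemmas \ref{ham} and \ref{geom}(iii), the two controls differ by at most $CN$, almost everywhere.

Write $d\langle\overline q,B\rangle_t=\gamma_t\,dt$. As $\overline q$ is a bounded $\overline\PP$-martingale, $\int_0^T|\gamma_t|^2dt<\infty$ a.s. Under $\underline\PP$ the process $\overline q$ has drift $\gamma\cdot\sigma^{-1}(\underline b-\overline b)$. Therefore $N$ has drift $k_tN_t$ with $|k_t|\le C(1+|\gamma_t|)$. So $N_t\exp(-\int_0^tk_s\,ds)$ is a non-negative local martingale starting from zero. Hence $N\equiv0$ and $Y^1=Y^2$.

It follows that the two original solutions have the same joint law of $(Z,W)$. By Theorem \ref{exist}, one solution is an adapted functional of $W$. So every solution is that same functional of $W$. (This last step is Engelbert's argument \cite{Eng}.)
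\end{proof}

\subsection{The mean-variance problem}\label{secmv}

\begin{Theorem}\label{main}
Assume (A$_1$), (A$_2$) and (\ref{range}), and choose $\varphi$ as in (\ref{parab}). The following holds for every initial state $x$.
\begin{itemize}
\item[i)] If $\theta>0$, then $v=\max_{\psi\in\Psi}(u(\psi)-\psi)$. For each maximiser $\psi$, equation (\ref{closed}) with $y=\psi$ has a pathwise unique strong solution, and its strategy is optimal with mean $-\psi$. There are no other optimal strategies, on any basis.
\item[ii)] If $\theta<0$, then $v=\min_{\psi\in\Psi}(u(\psi)-\psi)$, and the minimiser $\psi$ is unique. There is $\pi\in[0,1]$ with
$$
\pi u'(\psi+)+(1-\pi)u'(\psi-)=1 .
$$
It is optimal to toss a coin at time zero, independently of $W$, and to follow $\alpha^{\psi+}$ with probability $\pi$ and $\alpha^{\psi-}$ otherwise. If $u'(\psi)$ exists, the optimal strategy is unique and strong.
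\end{itemize}
In both cases every optimal strategy has the Markov form $\alpha_t=a^*(t,X_t,Y_t)$, where $Y_0=-m^\alpha$.
\end{Theorem}

\begin{proof}
By (\ref{parab}),
\begin{equation}\label{env}
u(\psi)-\psi=\sup_\alpha\big(v^\alpha-\theta(\psi+m^\alpha)^2\big),\qquad\psi\in\Psi .
\end{equation}
Moving $\psi$ inwards by $r_0$ from an end of $\Psi$ lowers $(\psi+m^\alpha)^2$ by at least $r_0^2$, for every $\alpha$. So the extrema in the statement are attained only at interior points.

(i) Interchanging the two suprema gives the formula for $v$. By (\ref{parab}), $\alpha$ is optimal for (\ref{mv}) if and only if it is optimal for the auxiliary problem from some maximiser $\psi$, and then $m^\alpha=-\psi$. A semiconvex function is differentiable at an interior maximum. So Theorems \ref{verif}, \ref{exist} and \ref{unique} give the rest.

(ii) The function (\ref{env}) is strongly convex and has a unique minimiser $\psi$. For every strategy,
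$$
v^\alpha=J^\alpha(0,x,\psi)-\psi-|\theta|(\psi+m^\alpha)^2\le u(\psi)-\psi .
$$
Equality holds if and only if $\alpha$ is optimal for the auxiliary problem from $\psi$ and $m^\alpha=-\psi$. Since $u'(\psi-)\le1\le u'(\psi+)$, the number $\pi$ exists. The mixture of $\alpha^{\psi\pm}$ is optimal for the auxiliary problem. By (\ref{sides}), $u'(\psi\pm)=1-2\theta(\psi+m^{\alpha^{\psi\pm}})$, so the mixture has mean $-\psi$. It therefore attains the bound. The remaining assertions follow from Theorems \ref{verif} and \ref{unique}.
\end{proof}

\begin{Remark}
In \cite{AV} the static problem is written as a supremum over $\psi$. For $\theta<0$ it has to be read as a minimum. This explains the difference between the two cases: a corner of $u$ is never a maximiser, but it may be a minimiser.
\end{Remark}

\subsection{Two examples}

\begin{Proposition}
Under the assumptions of Theorem \ref{main}(ii), there may be no strong optimal strategy.
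\end{Proposition}

\begin{proof}
Take $d=T=1$, $A=[-1,1]$, $b=\Phi=0$, $\sigma=1$, $f=a$, $c=a+a^2$ and $\theta<-1$. Then (A$_2$) holds with $I=\R$, and
$$
v^\alpha=|\theta|\Var\int_0^1\alpha_t\,dt-E\int_0^1\alpha_t^2\,dt\le(|\theta|-1)E\int_0^1\alpha_t^2\,dt\le|\theta|-1 .
$$
Equality holds exactly when $\alpha\equiv1$ or $\alpha\equiv-1$, each with probability $1/2$. By Blumenthal's zero-one law, no strong strategy has this property.
\end{proof}

The next example shows that curvature cannot be replaced by mere concavity of $h$ in $a$. It embeds the mechanism of Tsirelson's equation \cite{Ts,Yor} into a smooth mean-variance problem. For earlier control problems without strong optimal controls, see Wang and Zhang \cite{WZ}.

\begin{Proposition}\label{tsir}
There are data satisfying (A$_1$), with $d=1$, $\sigma=1$, $\theta=2$ and $b,f,c$ affine in $a$, for which an optimal strategy exists, but no optimal strategy is adapted to the filtration generated by $W$ and a random element independent of $W$.
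\end{Proposition}

\begin{proof}
{\em The data.} Let $T=1$, $x=0$ and $\Phi=0$. Let $A\subset\R^3$ be the convex hull of $\{(s,r,r^2):s=\pm1,\ 0\le sr\le1\}$. For $a\in A$ we have $\kappa(a,y):=y^2-2a_2y+a_3\ge0$. Equality forces $a_2=y$, $a_3=y^2$ and, if $y\neq0$, also $a_1=\sgn y$.

For $n\ge2$ put $t_n=2^{-n}$ and $k_n=2^{n^2}$. Let $\beta(t)\ge0$ be a sum of rescaled copies of one smooth bump, where the $n$th copy is supported in $[t_{n+1},0.7t_n]$ and has integral $\pi/(2k_n)$. Using rescaled copies of one smooth monotone step, let $\chi_n$ rise from $0$ to $1$ on $[0.7t_n,0.8t_n]$, fall back to $0$ on $[t_n-k_n^{-4},t_n]$, and be constant elsewhere. Define
$$
\Lambda(t,x)=\sum_{n\ge2}k_n^{-n}\chi_n(t)\exp\big(-k_n^2(t_n-t)/2\big)\cos k_nx,\qquad F=\Lambda_t+\tfrac12\Lambda_{xx}.
$$
Thus $F$ is the same sum with $\chi_n'$ in place of $\chi_n$. All derivatives of $\beta$ and $\Lambda$ are bounded and tend to zero as $t\to0$, and $\beta\Lambda_x\equiv0$. Put
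$$
b=\beta(t)a_1,\qquad f=\frac{F-a_2}{1+t},\qquad c=(1+2\Lambda)f+a_3 .
$$

{\em The optimal strategies.} The function $U=y-(1+t)y^2+2\Lambda y$ satisfies
$$
U_t+\tfrac12U_{xx}+bU_x+fU_y-c=-\kappa(a,y),\qquad U(1,x,y)=y-2y^2 .
$$
By It\^o's formula, for every strategy and every $Y_0=y$,
$$
v^\alpha-2(y+m^\alpha)^2=-y^2-E\int_0^1\kappa(\alpha_t,Y_t)\,dt .
$$
Taking $y=-m^\alpha$ and $y=0$, we see that $v^\alpha\le0$, with equality exactly when $\kappa(\alpha_t,Y_t)=0$ a.e.\ for $Y_0=0$. In that case
\begin{equation}\label{rec}
(1+t)Y_t=\int_0^tF(s,X_s)\,ds .
\end{equation}
Such a strategy exists. Take a Wiener process $X$ and define $Y$ by (\ref{rec}), so that $|Y|\le1$. Put $\alpha=(\sgn Y,Y,Y^2)$ and apply Girsanov's theorem.

{\em A recursion for signs.} Take any optimal strategy and put $s_n=\sgn Y_{t_n}$. In (\ref{rec}) at time $t_n$, the terms with index greater than $n$ and the rise of $\chi_n$ contribute $O(k_n^{-n-1})$. During the fall of $\chi_n$, the process $k_nX$ moves by $O(1/k_n)$ in $L^1$. Hence
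$$
E\big|k_n^n(1+t_n)Y_{t_n}+\cos k_nX_{t_n}\big|\le C/k_n .
$$
Given the past up to time $0.7t_n$, the variable $k_nX_{t_n}$ is Gaussian with variance at least one. So $\PP(|\cos k_nX_{t_n}|\le2^{-n})\le C2^{-n}$. By the Borel--Cantelli lemma, almost surely for all large $n$ we have $|\cos k_nX_{t_n}|>2^{-n}$ and $s_n=-\sgn\cos k_nX_{t_n}$.

The sign of $Y$ is constant on $[t_{n+1},0.7t_n]$. So for large $n$ we have $k_nX_{t_n}=k_nW_{t_n}+\frac\pi2s_{n+1}+O(4^{-n})$, and therefore
\begin{equation}\label{signs}
s_n=s_{n+1}\sgn\sin k_nW_{t_n}\in\{-1,1\}.
\end{equation}

{\em The contradiction.} Suppose that each $s_n$ is a function of $W|_{[0,t_n]}$ and of an independent random element. Fix $n_0$ such that (\ref{signs}) holds for all $n\ge n_0$ with probability greater than $3/4$. For $j>n_0$ let $\phi_j$ be the tent function on $[t_{j+1},t_{j-1}]$ with peak $\phi_j(t_j)=\pi/k_j$. Its Cameron--Martin norm tends to zero. Hence the law of $W+\phi_j$ tends to that of $W$ in total variation, and $s_{n_0}(W+\phi_j)\to s_{n_0}(W)$ in probability.

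On the other hand, the shift by $\phi_j$ leaves $s_{j+1}$ unchanged and reverses exactly one of the factors $\sgn\sin k_nW_{t_n}$, $n_0\le n\le j$. By (\ref{signs}), $s_{n_0}(W+\phi_j)=-s_{n_0}(W)\neq0$ with probability at least $1/2$ for large $j$. This is a contradiction.
\end{proof}

\section{Concluding Remarks}

Under (A$_1$), (A$_2$) and (\ref{range}), the degenerate HJB equation determines the optimal strategies of the mean-variance problem, and the artificial noise is needed only in the proof. The optimal feedback is read off from the one-sided gradient of $V$. The only extra randomness that may be needed is one initial coin toss, and only for a risk seeking investor.

Three questions are not settled here. We have not treated a controlled diffusion coefficient. For $c\equiv0$ and strongly concave $f$ our results require $2|\theta|R<1$; beyond this range $V_y$ may change sign and the curvature is lost. Finally, both examples use a cost of effort, and we have not shown that the coin is ever necessary when $c\equiv0$ and (\ref{range}) holds.

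\end{document}
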